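# On Kinks and Second-Order Properties of the Moreau–Yosida Regularization for Piecewise C² Convex Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider convex programs with piecewise $C^2$ objective and inequality constraints, affine equality constraints, and locally bounded multipliers (Slater's condition suffices). Rank-type qualifications are known to make the gradient $g$ of the Moreau–Yosida regularization piecewise smooth. We replace them by necessary and sufficient local conditions on the *kinks*, the sets where the subdifferential has a given dimension $k$. The gradient is semismooth at a point exactly when the kinks satisfy a form of Whitney's condition (b) at the proximal point. For piecewise $C^\infty$ or piecewise analytic data, $g$ is locally piecewise of the same class exactly when each kink is covered by finitely many manifolds of that class and of codimension $k$ through the proximal point. For piecewise $C^2$ data, $g$ is locally piecewise $C^1$ exactly when such a cover of class $C^1$ exists and a curvature condition holds. As a consequence, the projection onto a subset of $R^3$ given by finitely many convex analytic inequalities with a Slater point is locally piecewise $C^1$. This fails in $R^4$.

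*Key Words:* Moreau–Yosida regularization; Piecewise $C^k$ functions; Semismooth functions; Whitney conditions.

*AMS Subject Classification:* 90C25; 49J52; 52A41.

## 1. INTRODUCTION

We study the convex program

$$\min f_0(y)\quad\text{s.t. } f_i(y)\le 0,\ i\in I,\qquad Ay=b, \tag{1}$$

where $I$ is finite and $f_0$, $f_i$ are finite, convex and piecewise $C^2$ on $R^n$. Let $D$ be the feasible set and $f=f_0+\delta(\cdot\mid D)$. For a symmetric positive definite matrix $M$, the Moreau–Yosida regularization of $f$ is

$$\eta(x)=\min_y\Big\{f(y)+\tfrac12\|y-x\|_M^2\Big\}. \tag{2}$$

Its minimizers are the solutions of (1). If $p(x)$ denotes the minimizer in (2), then

$$g(x):=\nabla\eta(x)=M(x-p(x)),\qquad p^{-1}(y)=y+M^{-1}\partial f(y). \tag{3}$$

The map $g$ is Lipschitz but in general not differentiable. Superlinear convergence of Newton methods for $\eta$ rests on its semismoothness (Qi and Sun, 1993; Fukushima and Qi, 1996), which is often obtained from piecewise smoothness.

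Piecewise smoothness has been proved under a series of qualifications. Pang and Ralph (1996) treated projections, and Sun and Han (1997) maxima of $C^2$ functions, under constant rank conditions. Mifflin et al. (1999) treated finite piecewise $C^2$ functions under the weaker affine independence preserving qualification (AIPCQ). Meng and Zhao (2004) extended it to smooth inequality constraints (GAIPCQ) and left equality constraints open. Semismoothness is also known to follow from that of the projection onto the epigraph (Meng et al., 2005), and from tameness (Bolte et al., 2009).

Other work relates the smoothness of $p$ to geometry. Holmes (1973) and Fitzpatrick and Phelps (1982) did so for sets with smooth boundary. Šilhavý (2014) considered convex sets whose singular points of each order form a manifold, and obtained smoothness on an open set of full measure. Partial smoothness (Lewis, 2002) and a relative interior condition make $p$ continuously differentiable (Daniilidis et al., 2006), a property which Hang and Sarabi (2023) characterized for a class of composite functions. These results concern points where $p$ has a single smooth piece.

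AIPCQ and GAIPCQ depend on the chosen representation of $f$, whereas $g$ does not. We therefore ask which properties of $f$ itself are equivalent to piecewise smoothness and to semismoothness of $g$. The answer lies in the sets $\{y:\dim\partial f(y)=k\}$. For any convex function, such a set is covered by countably many surfaces of codimension $k$ (Zajíček, 1979), which can be taken $C^2$ if a null set is ignored (Alberti, 1994). Piecewise smoothness turns out to correspond to a finite cover. Assuming locally bounded multipliers, we prove the following local results.

(i) For piecewise $C^\infty$ or piecewise analytic data, $g$ is piecewise of that class if and only if each kink is covered by finitely many manifolds of that class and of codimension $k$ through the proximal point (Theorem 3.1(a)).

(ii) For piecewise $C^2$ data, $g$ is piecewise $C^1$ if and only if there is such a cover of class $C^1$ and the curvature of the kinks is small against small differences of subgradients (Theorem 3.1(b)).

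(iii) For piecewise $C^2$ data, $g$ is semismooth if and only if secants from the proximal point are asymptotically tangent to the kinks (Theorem 4.1). This condition involves no second derivatives.

To our knowledge, no necessary and sufficient condition on $f$ was known for either property in this class. The results extend the GAIPCQ theorem to affine equality constraints, and they apply to functions for which no representation satisfies GAIPCQ.

Section 2 collects definitions and computes the Jacobian of $p$. Sections 3 and 4 treat piecewise smoothness and semismoothness. Section 5 gives consequences and examples, and Sec. 6 concludes.

## 2. DEFINITIONS AND BASIC PROPERTIES

Smoothness indices range over $1,2,\dots,\infty,\omega$, where $C^\omega$ means real analytic, $\infty+1=\infty$ and $\omega+1=\omega$. Manifolds are embedded and without boundary. For a locally Lipschitz map $G$, $\partial_BG(x)$ is the set of limits of Jacobians at points tending to $x$, and $\partial G(x)$ is its convex hull.

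**Definition 2.1.** A map is *piecewise $C^s$ near $\bar x$* if, on some open neighborhood of $\bar x$, it is continuous and agrees at each point with one of finitely many $C^s$ maps defined on that neighborhood.

**Definition 2.2** (see Qi and Sun, 1993). A locally Lipschitz map $G$ is *semismooth* at $\bar x$ if it is directionally differentiable there and

$$\sup_{V\in\partial G(x)}|G(x)-G(\bar x)-V(x-\bar x)|=o(|x-\bar x|). \tag{4}$$

It is semismooth *of order $\gamma$* if the left side is also $O(|x-\bar x|^{1+\gamma})$.

Fix $\bar x$, put $\bar y=p(\bar x)$, and let $I(y)=\{i\in I:f_i(y)=0\}$. Unless stated otherwise, we make the following assumptions.

**Assumption 2.1.** $D\neq\emptyset$, the rows of $A$ are independent, and the finite convex functions $f_0,f_i$ are piecewise $C^r$ near $\bar y$, where $r\ge2$.

**Assumption 2.2.** There is $c>0$ such that for every $x$ near $\bar x$, with $y=p(x)$,

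$$g(x)\in\partial f_0(y)+\sum_{i\in I(y)}\mu_i\,\partial f_i(y)+A^T\nu \tag{5}$$

for some $\mu_i\in[0,c]$ and $\|\nu\|_\infty\le c$.

Assumption 2.2 holds under Slater's condition, that is, if some $\hat y\in D$ has $f_i(\hat y)<0$ for all $i\in I$. Multipliers then exist. Pairing (5) with $y-\hat y$ bounds $\sum\mu_i|f_i(\hat y)|$, and (5) then bounds $\nu$.

Following Lemaréchal et al. (2000), let $\mathcal V(y)$ be the span of $\partial f(y)-\partial f(y)$, and let $\mathcal U(y)=\mathcal V(y)^\perp$. For an open neighborhood $\Omega$ of $\bar x$, the *kinks* are

$$S_k(\Omega)=\{y\in p(\Omega):\dim\partial f(y)=k\}. \tag{6}$$

On sets of codimension $k$, "null" and "almost every" refer to $(n-k)$-dimensional Hausdorff measure.

We use two standard facts. First, if a $C^2$ function $\phi$ vanishes on a $C^2$ manifold $N$ with second fundamental form $\mathrm{II}$, then

$$\langle\nabla^2\phi(y)u,u\rangle=-\langle\nabla\phi(y),\mathrm{II}_y(u,u)\rangle,\qquad u\in T_yN. \tag{7}$$

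Second, two $C^1$ manifolds of the same dimension have the same tangent space at almost every common point. If both are $C^2$, their second fundamental forms also agree almost everywhere on the intersection. To see this, restrict defining functions of one manifold to the other, and recall that a derivative vanishes almost everywhere on a level set.

We show below that, for small $\Omega$, $S_k(\Omega)$ lies in finitely many $C^2$ manifolds of codimension $k$. So $\mathrm{II}_y$ is intrinsically defined for almost every $y\in S_k(\Omega)$. These manifolds need not extend through $\bar y$.

**Definition 2.3.** Each condition below is said to hold if it is satisfied for some open neighborhood $\Omega$ of $\bar x$, and hence for every smaller one.

- **(F$_s$)** For $1\le k\le n$, $S_k(\Omega)$ lies in a finite union of $C^s$ manifolds of codimension $k$, *each containing $\bar y$*. We call them *sheets*. For $k=0$ we use the sheet $R^n$.
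- **(C)** For $1\le k\le n-1$ and $\varepsilon>0$ there is $\delta>0$ such that, for almost every $y\in S_k(\Omega)$, the quadratic form $\langle g(x)-g(x'),\mathrm{II}_y\rangle$ has norm at most $\varepsilon$ whenever $x,x'\in\Omega\cap p^{-1}(y)$ and $|x-x'|\le\delta$.
- **(W)** $\operatorname{dist}(y-\bar y,\mathcal U(y))=o(|y-\bar y|)$ as $y\to\bar y$ in $p(\Omega)$.
- **(W$_\gamma$)** The same distance is $O(|y-\bar y|^{1+\gamma})$.

Since $\mathcal U(y)$ serves as the tangent space of the kink, (W) is condition (b) of Whitney (1965) relative to the point $\bar y$. The semismooth\* property of Gfrerer and Outrata (2021) asks for a similar relation on a graph, here that of $\partial f$ in $R^{2n}$.

**Lemma 2.1.** *In relating these conditions to the behavior of $g$ near $\bar x$, we may assume that $f$ is finite and piecewise $C^r$ near $\bar y$, and that $M=\mathrm{Id}$.*

*Proof.* The function $F=f_0+c\sum_i\max\{0,f_i\}+c\|A\cdot-b\|_1$ is finite, convex, and piecewise $C^r$ near $\bar y$. By (5), $g(x)\in\partial F(p(x))$, so $F$ and $f$ have the same proximal map on some $\Omega$. By (3), for $y\in p(\Omega)$ the convex sets $\partial F(y)$ and $\partial f(y)$ share a nonempty subset that is relatively open in both. Thus they have the same affine hull, and Definition 2.3 is the same for $F$ and $f$.

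The substitution $z=M^{1/2}y$ turns $M$ into $\mathrm{Id}$. It multiplies kinks and the spaces $\mathcal U$ by $M^{1/2}$, and subgradients by $M^{-1/2}$, so it preserves all the conditions. □

We make this reduction in the lemmas and proofs of Secs. 2–4. Then $g=\mathrm{Id}-p$, and it suffices to study the monotone, nonexpansive map $p$.

Let $\{h_j\}_{j\in\hat J}$ represent $f$ on an open ball $W$ about $\bar y$, on which the Hessians are bounded and uniformly continuous. Put $K(y)=\{j:y\in\operatorname{cl}\operatorname{int}\{h_j=f\}\}$. By Pang and Ralph (1996) and Mifflin et al. (1999, Lemma 2),

$$\partial f(y)=\operatorname{conv}\{\nabla h_j(y):j\in K(y)\},\qquad \nabla^2h_j(y)\succeq0\quad(j\in K(y)). \tag{8}$$

For $J\subseteq\hat J$ with $|J|=k+1$, let $\Delta_J$ be the unit simplex in $R^J$, and write $h_a=\sum_j a_jh_j$ for $a\in R^J$. Let $N_J$ be the set of $y\in W$ where the $h_j$, $j\in J$, have equal values and affinely independent gradients. It is a $C^r$ manifold of codimension $k$. Define

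$$Z_J=\{y\in N_J:J\subseteq K(y),\ \dim\partial f(y)=k\},\qquad \Theta(y,\lambda)=y+\nabla h_\lambda(y),$$

and $X_J=\Theta(Z_J\times\Delta_J)$. The set $Z_J$ is Borel. By (8) and Carathéodory's theorem,

$$p^{-1}(y)=\bigcup_{J:\,y\in Z_J}\Theta(y,\Delta_J),\qquad y\in W. \tag{9}$$

For $y\in Z_J$ we have $\mathcal V(y)=\{\nabla h_a(y):\sum a_j=0\}$ and $T_yN_J=\mathcal U(y)$.

Call $J$ *relevant* if $\bar x\in\operatorname{cl}X_J$. In that case $J\subseteq K(\bar y)$, and the polytope $\Lambda_J=\{\lambda\in\Delta_J:\Theta(\bar y,\lambda)=\bar x\}$ is nonempty. We always take $\Omega$ so small that $\operatorname{cl}\Omega\subset p^{-1}(W)$ and $\Omega$ meets $X_J$ only for relevant $J$. Then $S_k(\Omega)$ is covered by the sets $Z_J\subseteq N_J$ with $J$ relevant and $|J|=k+1$.

Let $\pi_y$ be the orthogonal projector onto $\mathcal U(y)$. For $y\in Z_J$ and $\lambda\in\Delta_J$, put

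$$B(y,\lambda)=\mathrm{Id}+\pi_y\nabla^2h_\lambda(y)\pi_y\succeq\mathrm{Id},\qquad P(y,\lambda)=B(y,\lambda)^{-1}\pi_y.$$

Then $\|P(y,\lambda)\|\le1$ and

$$P(y,\lambda)\big[(\mathrm{Id}+\nabla^2h_\lambda(y))u+w\big]=u\qquad(u\in\mathcal U(y),\ w\in\mathcal V(y)). \tag{10}$$

Call $y$ *good* if it is a density point of $Z_J$ in $N_J$ whenever $y\in Z_J$, and all these $N_J$ have the same second fundamental form $\mathrm{II}_y$ at $y$. Almost every point of each $Z_J$ is good. At a good point, (7) applied to $h_{\lambda-\lambda'}$ gives

$$\|B(y,\lambda)-B(y,\lambda')\|=\|\langle\Theta(y,\lambda)-\Theta(y,\lambda'),\mathrm{II}_y\rangle\|. \tag{11}$$

**Lemma 2.2.** *If $y\in Z_J$ is good and $\lambda\in\operatorname{ri}\Delta_J$, then $p$ is differentiable at $x=\Theta(y,\lambda)$, with $\nabla p(x)=P(y,\lambda)$. These points $x$ have full measure in $p^{-1}(W)$, even if a further null set is removed from each $Z_J$.*

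*Proof.* On the $n$-dimensional manifold $N_J\times\operatorname{aff}\Delta_J$, the $C^1$ map $\Theta$ has derivative

$$(u,a)\mapsto(\mathrm{Id}+\nabla^2h_\lambda(y))u+\nabla h_a(y).$$

By (10) and affine independence, this derivative is injective. So $\Theta$ has a local $C^1$ inverse, whose first component $q$ satisfies $\nabla q(x)=P(y,\lambda)$.

By (9), the locally Lipschitz map $p-q$ vanishes at $x$ and on a set of density one at $x$. Every $x'$ is within $o(|x'-x|)$ of that set, so $p-q$ has derivative zero at $x$. The last assertion follows from (9), because $\Theta$ maps null sets to null sets. □

## 3. PIECEWISE SMOOTHNESS OF g

By continuity, $p$ is piecewise $C^s$ near $\bar x$ once it is a selection of finitely many $C^s$ maps on a dense subset of a neighborhood. The first lemma adapts the implicit function argument of Mifflin et al. (1999). The equations of a sheet replace those of the active pieces, which may degenerate at $\bar y$.

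**Lemma 3.1.** *If $s+1\le r$ and* (F$_{s+1}$) *holds, then $p$ is piecewise $C^s$ near $\bar x$.*

*Proof.* Take an index set $J$ and a sheet $N$ of codimension $k=|J|-1$. Consider the class of points $x=\Theta(y,\lambda)\in\Omega$ such that $\lambda\in\operatorname{ri}\Delta_J$, the point $y\in Z_J\cap N$ is good, and $N$ has tangent space $\mathcal U(y)$ and second fundamental form $\mathrm{II}_y$ at $y$. By Lemma 2.2, these finitely many classes cover a dense subset of $\Omega$. It suffices to treat one class whose closure contains $\bar x$.

Near $\bar y$ write $N=\{\psi=0\}$, with $\psi$ a $C^{s+1}$ submersion into $R^k$. Fix $j\in J$. For $x$ in the class and near $\bar x$, the vector $w=\nabla(h_\lambda-h_j)(y)$ is normal to $N$. So there is a unique $\mu$ with

$$y+\nabla h_j(y)+\sum_l\mu_l\nabla\psi_l(y)=x,\qquad\psi(y)=0. \tag{12}$$

As $x\to\bar x$ in the class, $(y,\mu)$ converges to a solution $(\bar y,\bar\mu)$ of (12) for $\bar x$.

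The functions $\sum\mu_l\psi_l$ and $h_\lambda-h_j$ vanish on $N$ and $N_J$ respectively, and both have gradient $w$ at $y$. By (7), their Hessians agree on $T_yN$. Therefore

$$\Big\langle\Big(\mathrm{Id}+\nabla^2h_j(y)+\sum_l\mu_l\nabla^2\psi_l(y)\Big)u,u\Big\rangle=|u|^2+\langle\nabla^2h_\lambda(y)u,u\rangle\ge|u|^2$$

for $u\in T_yN$. This lower bound passes to $(\bar y,\bar\mu)$, so the Jacobian of (12) in $(y,\mu)$ is nonsingular there. The implicit function theorem gives a locally unique $C^s$ solution, whose first component equals $p$ on the class near $\bar x$. □

The next lemma recovers sheets from arbitrary pieces of $p$. These pieces need not have constant rank, so we use their fixed-point equations rather than their images.

**Lemma 3.2.** *If $s+1\le r$ and $p$ is piecewise $C^s$ near $\bar x$, then* (F$_s$) *holds.*

*Proof.* Let $\{p_i\}$ represent $p$ on an open set $\Omega_1\ni\bar x$. Fix a relevant $J$ with $|J|=k+1\ge2$, and fix $\bar\lambda\in\Lambda_J$. The map $\xi(y)=\Theta(y,\bar\lambda)$ is $C^s$, and $\xi(\bar y)=\bar x$.

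Let $y\in Z_J$ with $\xi(y)\in\Omega_1$. The set $T=\Omega_1\cap\Theta(y,\operatorname{ri}\Delta_J)$ is open in $\xi(y)+\mathcal V(y)$, and its closure contains $\xi(y)$. Since $p\equiv y$ on $T$, the finitely many relatively closed sets $T\cap\{p_i=y\}$ cover $T$. Their relative interiors therefore have dense union in $T$, and one of these interiors has $\xi(y)$ in its closure. For this $i$, continuity gives

$$p_i(\xi(y))=y,\qquad \nabla p_i(\xi(y))\,\mathcal V(y)=\{0\}. \tag{13}$$

Let $Z_{J,i}$ be the set of such $y$ satisfying (13). After shrinking the neighborhood of $\bar y$, we need only consider sets with $\bar y\in\operatorname{cl}Z_{J,i}$. For these, $p_i(\bar x)=\bar y$, and $\operatorname{rank}\nabla p_i(\bar x)\le n-k$ by lower semicontinuity of the rank.

The $C^s$ map $G(y)=y-p_i(\xi(y))$ vanishes at $\bar y$ and on $Z_{J,i}$. Its Jacobian

$$\nabla G(\bar y)=\mathrm{Id}-\nabla p_i(\bar x)\nabla\xi(\bar y)$$

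has rank at least $k$. Choose $k$ components of $G$ with independent gradients at $\bar y$. Near $\bar y$, their zero set is a $C^s$ sheet of codimension $k$ containing $Z_{J,i}$. There are finitely many pairs $(J,i)$, so (F$_s$) follows. □

We now turn to the curvature condition.

**Lemma 3.3.** *Suppose that the requirement in* (C) *fails for some $k$ on a ball $\Omega$. Then there are $J$ with $|J|=k+1$, $\varepsilon>0$, distinct good points $y^m\in Z_J$ outside any prescribed null set, and $\lambda^m,\tilde\lambda^m\in\operatorname{ri}\Delta_J$ with the following properties. The points $\Theta(y^m,\lambda^m)$ and $\Theta(y^m,\tilde\lambda^m)$ lie in $\Omega$ and have a common limit $x^0$, and*

$$\|B(y^m,\lambda^m)-B(y^m,\tilde\lambda^m)\|\ge\varepsilon. \tag{14}$$

*Moreover, $\partial_Bp(x^0)$ is infinite.*

*Proof.* There is $\varepsilon_0>0$ such that, for each $m$, a non-null set of $y\in S_k(\Omega)$ admits $x,x'\in\Omega\cap p^{-1}(y)$ with $|x-x'|\le1/m$ and $\|\langle x-x',\mathrm{II}_y\rangle\|>\varepsilon_0$. Choose a good $y^m$ in this set, avoiding the prescribed null set and the earlier choices.

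By (9), some simplex $\Theta(y^m,\Delta_J)$ contains a subsegment of $[x,x']$ of relative length at least $2^{-|\hat J|}$. Move its endpoints slightly into the relative interior of the simplex. Using (11) and passing to a subsequence gives the first assertion.

We may also assume that $\pi_{y^m}\to\pi$, and that the matrices in (14) tend to $B_0\ne B_1$. Put $B_\theta=(1-\theta)B_0+\theta B_1$. Both $\Theta$ and $B$ are affine in $\lambda$, so Lemma 2.2 gives $B_\theta^{-1}\pi\in\partial_Bp(x^0)$ for all $\theta\in[0,1]$. These matrices are distinct, because $B_\theta^{-1}=B_\theta^{-1}\pi+\mathrm{Id}-\pi$. □

**Lemma 3.4.** *If* (F$_1$) *and* (C) *hold, then $p$ is piecewise $C^1$ near $\bar x$.*

*Proof.* Let both conditions hold on $\Omega$. Discard the null sets that are exceptional in (C) for $\varepsilon=1,\frac12,\frac13,\dots$. Choose a closed ball $Q\subset\Omega$ about $\bar x$ so small that $p(Q)$ meets each sheet in a compact set.

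For $J$ and a sheet $N$ of codimension $k=|J|-1$, let $Y$ be the set of $\Theta(y,\lambda)\in Q$ such that $\lambda\in\operatorname{ri}\Delta_J$, the point $y\in Z_J\cap N$ is good and not discarded, and $T_yN=\mathcal U(y)$. By Lemma 2.2, these finitely many sets cover a dense subset of $Q$. We show that $p|_Y$ has a $C^1$ extension.

Take $x=\Theta(y,\lambda)$ and $x'=\Theta(y',\lambda')$ in $Y$. Put $d=y'-y$, so that $|d|\le|x'-x|$. All estimates below are uniform as $|x'-x|\to0$. Since $y,y'$ lie in a compact part of the $C^1$ manifold $N$,

$$\pi_{y'}-\pi_y=o(1),\qquad d-\pi_yd=o(|d|). \tag{15}$$

The auxiliary point $\tilde x=\Theta(y,\lambda')$ satisfies $p(\tilde x)=y$ and

$$\tilde x-x\in\mathcal V(y),\qquad x'-\tilde x=(\mathrm{Id}+\nabla^2h_{\lambda'}(y))d+o(|d|). \tag{16}$$

In particular $|\tilde x-x|=O(|x'-x|)$, so $\tilde x\in\Omega$ when $|x'-x|$ is small.

By (C) and (11), $B(y,\lambda')-B(y,\lambda)=o(1)$. For $k=0$ or $k=n$ this difference is zero. By (15), also $B(y',\lambda')-B(y,\lambda')=o(1)$. Hence $P(y,\lambda)$, $P(y,\lambda')$ and $P(y',\lambda')$ differ by $o(1)$, and $\nabla p$ is uniformly continuous on $Y$.

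Next, (10), (15) and (16) give $P(y,\lambda')(x'-x)=d+o(|d|)$. Consequently

$$p(x')-p(x)-\nabla p(x)(x'-x)=o(|x'-x|).$$

Thus $\nabla p|_Y$ extends continuously to the compact set $\operatorname{cl}Y$, and this uniform estimate persists there. These are the hypotheses of the extension theorem of Whitney (1934), which provides a $C^1$ map on $R^n$ equal to $p$ on $Y$. □

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold.*

(a) *If $s+1\le r$, then*

$$(\mathrm F_{s+1})\ \Longrightarrow\ g\text{ is piecewise }C^s\text{ near }\bar x\ \Longrightarrow\ (\mathrm F_s).$$

*In particular, for $r=\infty$ or $r=\omega$, $g$ is piecewise $C^r$ near $\bar x$ if and only if* (F$_r$) *holds.*

(b) *The following are equivalent:*

1. *$g$ is piecewise $C^1$ near $\bar x$;*
2. (F$_1$) *holds and $\partial_Bg(x)$ is finite for all $x$ near $\bar x$;*
3. (F$_1$) *and* (C) *hold.*

*Proof.* Part (a) follows from Lemmas 3.1 and 3.2.

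For (b), let $\{g_i\}$ be a $C^1$ representation of $g$. At a point $x$ of differentiability, every direction lies in the kernel of some $\nabla g(x)-\nabla g_i(x)$. Since $R^n$ is not a finite union of proper subspaces, $\nabla g(x)$ equals some $\nabla g_i(x)$. So $\partial_Bg$ is finite near $\bar x$, and Lemma 3.2 completes 1 ⇒ 2. Lemma 3.3, applied to a small ball, gives 2 ⇒ 3. Lemma 3.4 gives 3 ⇒ 1. □

## 4. SEMISMOOTHNESS OF g

**Lemma 4.1.** *The map $p$ is directionally differentiable at every point near $\bar x$.*

*Proof.* The hypotheses persist at nearby points, so we treat only $\bar x$. Let $J$ be relevant. By (8), the function

$$\phi_J=2\max_{j\in J}h_j+\tfrac12|\cdot|^2+\delta(\cdot\mid W')$$

is convex for a small closed ball $W'$ about $\bar y$. Let $q_J(x)$ be its proximal point at $2x$, that is, the minimizer of $\max_Jh_j+\frac12|\cdot-x|^2$ over $W'$. The optimality condition shows that $q_J=p$ on $X_J$ near $\bar x$. Hence $q_J(\bar x)=\bar y$.

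A finite maximum of $C^2$ functions is twice epi-differentiable. For a closed convex function, twice epi-differentiability at the proximal point implies directional differentiability of the proximal map (Rockafellar and Wets, 1998, 13.16, 13.40 and 13.45). So $q_J$ is directionally differentiable at $\bar x$.

For a direction $e$, the quotient $(p(\bar x+te)-\bar y)/t$ is bounded and continuous in $t>0$. Its cluster set as $t\downarrow0$ is therefore connected. This set lies in the finite set of the vectors $q_J'(\bar x;e)$, so it is a single point. □

Let $\rho(t)$ be the sum of $t$ and a common nondecreasing modulus of continuity of the $\nabla^2h_j$ on $W$.

**Lemma 4.2.** *There is a constant $L$ with the following property. If $J$ is relevant, $y\in Z_J$, $\lambda\in\Delta_J$ and $x=\Theta(y,\lambda)$, then, with $d=y-\bar y$ and $t=|x-\bar x|$,*

$$|d-P(y,\lambda)(x-\bar x)|\le L\big(\operatorname{dist}(d,\mathcal U(y))+t\rho(t)\big).$$

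*Proof.* Since $|d|\le t$, we have $|\Theta(\bar y,\lambda)-\bar x|=O(t)$. The distance to the solution set of a consistent linear system is at most a constant times the residual (Hoffman, 1952). So there is $\bar\lambda\in\Lambda_J$ with $|\lambda-\bar\lambda|=O(t)$. Write

$$x-\bar x=[\Theta(y,\lambda)-\Theta(y,\bar\lambda)]+[\Theta(y,\bar\lambda)-\Theta(\bar y,\bar\lambda)].$$

The first bracket lies in $\mathcal V(y)$. The second equals $(\mathrm{Id}+\nabla^2h_\lambda(y))d+O(t\rho(t))$. Now split $d=\pi_yd+(d-\pi_yd)$, apply $P(y,\lambda)$, and use (10). □

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. Then $g$ is semismooth at $\bar x$ if and only if* (W) *holds. If the pieces of the data have $\gamma$-Hölder Hessians near $\bar y$, where $0<\gamma\le1$, then $g$ is semismooth of order $\gamma$ at $\bar x$ if and only if* (W$_\gamma$) *holds.*

*Proof.* Assume (W). By Lemmas 2.2 and 4.2,

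$$p(x)-p(\bar x)-\nabla p(x)(x-\bar x)=o(|x-\bar x|)$$

as $x\to\bar x$ outside a null set. The generalized Jacobian is unchanged if a null set is ignored in its definition (Fabián and Preiss, 1987). Taking limits and convex combinations therefore gives (4) for $p$. Lemma 4.1 supplies directional differentiability.

Conversely, let $p$ be semismooth at $\bar x$. Take $y\in p(\Omega)$ near $\bar y$, with $d=y-\bar y\neq0$. Then $y\in Z_J$ for a relevant $J$. For $\bar\lambda\in\Lambda_J$, the point $\Theta(y,\bar\lambda)\in p^{-1}(y)$ is within $O(|d|)$ of $\bar x$. So we can choose $x\in\operatorname{ri}p^{-1}(y)$ with $e=x-\bar x=O(|d|)$.

By Lemma 4.1, $u=p'(x;e)$ exists. For small $w\in\mathcal V(y)$ we have $p(x+w)=y$, and monotonicity gives

$$\langle p(x+\tau e)-y,\ \tau e-w\rangle\ge0.$$

Dividing by $\tau$ and letting $\tau\downarrow0$ yields $\langle u,w\rangle\le0$. Hence $u\in\mathcal U(y)$. A directional derivative has the form $u=Ve$ with $V\in\partial p(x)$ (Qi and Sun, 1993, Lemma 2.2). Thus

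$$\operatorname{dist}(d,\mathcal U(y))\le|p(x)-p(\bar x)-V(x-\bar x)|=o(|d|).$$

In the Hölder case $\rho(t)=O(t^\gamma)$, and both arguments hold with remainders of order $1+\gamma$. □

The theorem yields a test that allows affine independence to be lost at $\bar y$, provided it is not lost too quickly. For $y\in W$, choose any $J$ with $y\in Z_J$, and put

$$\sigma(y)=\min\Big\{|\nabla h_a(y)|:\ a\in R^J,\ \sum a_j=0,\ |a|=1\Big\},$$

with $\sigma(y)=\infty$ if $|J|=1$. AIPCQ at $\bar y$ keeps $\sigma$ bounded away from zero near $\bar y$.

**Corollary 4.1.** *In the reduced setting of Lemma 2.1, write $d=y-\bar y$. If $|d|\rho(|d|)/\sigma(y)\to0$ as $y\to\bar y$, then $g$ is semismooth at $\bar x$. For Lipschitz Hessians it therefore suffices that $\sigma(y)/|d|^2\to\infty$, and a bound $\sigma(y)\ge\kappa|d|$ with $\kappa>0$ gives order $1$.*

*Proof.* For $y$ near $\bar y$ we have $J\subseteq K(\bar y)$. So $h_a(y)=h_a(\bar y)=0$ whenever $\sum a_j=0$, and Taylor's formula gives

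$$\langle\nabla h_a(y)+\nabla h_a(\bar y),d\rangle=O\big(|a||d|^2\rho(|d|)\big).$$

Thus $\langle\nabla h_a(y),d\rangle$ is always $O(|a||d|^2)$, and it is $O(|a||d|^2\rho(|d|))$ if $\nabla h_a(\bar y)=0$.

Let $w=\nabla h_a(y)$. Within the space $\sum a_j=0$, split $a=a^0+a^1$, where $a^0$ is the orthogonal projection onto the kernel of $a\mapsto\nabla h_a(\bar y)$. Then $|a^1|=O(|\nabla h_a(\bar y)|)=O(|w|+|a||d|)$. Also $|a|\le|w|/\sigma(y)$. Applying the two estimates to $a^1$ and $a^0$, and maximizing over unit $w\in\mathcal V(y)$, we obtain

$$\operatorname{dist}(d,\mathcal U(y))=O\big(|d|^2+|d|^2\rho(|d|)/\sigma(y)\big).$$

Now apply Theorem 4.1. □

## 5. CONSEQUENCES AND EXAMPLES

We first extend the theorem of Meng and Zhao (2004) to affine equality constraints. Their nondegeneracy assumption on the multipliers is not needed.

**Corollary 5.1.** *Let Assumption 2.1 hold, with $f_i\in C^2$ for $i\in I$ and with $\{\varphi_j\}$ representing $f_0$. Let $A_l$ denote the rows of $A$. Suppose that* (5) *is solvable with $\mu\ge0$ for every $x$ near $\bar x$, no bound being assumed. Suppose also that every family*

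$$(\nabla\varphi_j,1)\ \ (j\in J),\qquad(\nabla f_i,0)\ \ (i\in I'),\qquad(A_l,0)\ \ (\text{all }l) \tag{17}$$

*which is active and linearly independent along a feasible sequence tending to $\bar y$ is linearly independent at $\bar y$. Then $g$ is piecewise $C^1$ near $\bar x$.*

*Proof.* There are finitely many families. So any family that is active and independent at a feasible point close enough to $\bar y$ is active and independent at $\bar y$.

Apply Carathéodory's theorem to (5), modulo the span of the rows. It writes $(g(x),1)$ as a combination of such a family at $p(x)$, using only pieces that occur in (8) for $f_0$, with nonnegative coefficients on the first two groups. Independence at $\bar y$ bounds the coefficients. This proves Assumption 2.2.

Let $y\in S_k(\Omega)$, with $\Omega$ small. The set

$$\partial f_0(y)+\operatorname{cone}\{\nabla f_i(y):i\in I(y)\}+\operatorname{range}A^T$$

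lies in $\partial f(y)$ and contains a relatively open part of it. So it has dimension $k$, and there is an active independent family (17) at $y$ with $k+1$ members and $J\ne\emptyset$. Fix $j_0\in J$. The $k$ equations $\varphi_j=\varphi_{j_0}$ ($j\in J\setminus\{j_0\}$), $f_i=0$ ($i\in I'$) and $Az=b$ define a $C^2$ sheet through $\bar y$ containing $y$. Thus (F$_2$) holds, and Theorem 3.1 applies. □

**Remark 5.1.** The existence of multipliers, which is taken for granted in formula (20) of Meng and Zhao (2004), cannot be dropped. Any nonempty closed convex set is an intersection of countably many half-spaces $\langle u_m,y\rangle\le\beta_m$. It therefore equals $\{f_1\le0\}$ for the convex $C^2$ function

$$f_1(y)=\sum_m\varepsilon_m\max\{0,\langle u_m,y\rangle-\beta_m\}^3,$$

where $\varepsilon_m>0$ decreases rapidly. Since $\nabla f_1=0$ on this set, GAIPCQ holds with $f_0=0$. Yet the projection onto a closed convex set need not be directionally differentiable (Shapiro, 1994).

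**Corollary 5.2.**

(a) *Let $n\le2$ and let Assumptions 2.1 and 2.2 hold. Then $g$ is piecewise $C^1$ near $\bar x$ if and only if* (F$_1$) *holds. This is always the case for piecewise analytic data.*

(b) *Let $n=3$, let $f_0$ and the $f_i$ be convex and analytic, and let Slater's condition hold. Then $g$ is piecewise $C^1$ near every point.*

*Proof.* We first show that a finite cover of $S_{n-1}(\Omega)$ by $C^1$ sheets implies (C) for $k=n-1$ on a small ball. Otherwise, Lemma 3.3 gives distinct points $y^m\to y^0$ on one such curve $N$, with $y^0\in N$ and $T_{y^m}N=\mathcal U(y^m)$. We may assume $\lambda^m-\tilde\lambda^m\to a$. Then $\nabla h_a(y^0)=0$ and $h_a(y^m)=h_a(y^0)=0$. By Taylor's formula, the quadratic form $\nabla^2h_a(y^0)$ vanishes on the line $T_{y^0}N$. This contradicts (14). The first assertion of (a) now follows from Theorem 3.1.

For analytic pieces, each $N_J$ is semianalytic. A semianalytic set of dimension zero is locally finite. One of dimension one consists, in a punctured neighborhood of $\bar y$, of finitely many analytic half-branches $\bar y+t^me+O(t^{m+1})$, $t>0$, with $e\ne0$ (Łojasiewicz, 1965). Reparametrized by $t^m$ and prolonged along its tangent, each branch lies in a $C^1$ curve through $\bar y$. So $S_{n-1}(\Omega)$ and $S_n(\Omega)$ have the required covers. This completes (a).

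For (b), only $S_1(\Omega)$ remains. Each of its points lies on an equality constraint or on a hypersurface $\{f_i=0\}$ with $i\in I(\bar y)$. Slater's condition gives $\nabla f_i(\bar y)\ne0$ for these $i$. Hence $S_1(\Omega)$ is covered by analytic sheets. Then $\mathrm{II}_y$ is essentially bounded near $\bar y$, which gives (C) for $k=1$. □

In the examples, $M=\mathrm{Id}$ and $\bar x=\bar y=0$ unless stated otherwise. Since $\partial f(0)=\{0\}$, any $\Omega$ contains the whole fibre $p^{-1}(y)$ for all $y$ near $0$.

**Example 5.1** (no representation satisfies GAIPCQ). For $f=\max\{y_1^2,y_2^2\}$ the kinks lie on two lines, so (F$_\omega$) holds. In any representation, (8) gives two pieces with different gradients along a sequence of kink points tending to $0$, and both gradients vanish at $0$.

**Example 5.2** (sheets need not be $C^2$). For $f=\max\{y_1^4,y_2^6\}$ the kinks lie on $y_1=\pm|y_2|^{3/2}$. Here (F$_1$) holds and (F$_2$) fails, so $g$ is piecewise $C^1$ but not piecewise $C^2$ near $0$. On the kinks, $\operatorname{dist}(y,\mathcal U(y))$ is comparable to $|y|^{3/2}$. The order of semismoothness at $0$ is therefore exactly $1/2$.

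**Example 5.3** (the dimensions in Corollary 5.2 are sharp). For $f=\max\{y_1^2+y_2^2,\,y_3^2\}$, the kink is a circular cone without its vertex. Since $y\in\mathcal U(y)$, $g$ is semismooth of order $1$ at $0$. But the tangent cone of a finite union of two-dimensional sheets lies in finitely many planes. So (F$_1$) fails, and $g$ is not piecewise $C^1$ near $0$.

The same argument applies to $S_2(\Omega)$ for the projection onto $\{y\in R^4:y_1^2+y_2^2\le y_4,\ y_3^2\le y_4\}$ at $\bar x=(0,0,0,-1)$.

**Example 5.4** ((C) cannot be omitted). On $R^3$ let

$$f(y)=2|y|^2+\max\{0,\ y_2y_3,\ \phi(y)\},\qquad\phi(y)=y_2y_3-y_1^2+y_2^4.$$

This is a maximum of three strongly convex polynomials. The first two tie on the planes $y_2=0$ and $y_3=0$. The last two tie on the surfaces $y_1=\pm y_2^2$.

Where the first and third are both maximal, $|y_1|\le y_2^2$. Then either $y_2=0$ or $y_3=y_2^3\chi(y_1/y_2^2)$, where $\chi$ is a smooth compactly supported function with $\chi(t)=t^2-1$ on $[-1,1]$. Extended by zero to $y_2=0$, this graph is $C^1$, because its partial derivatives are $O(|y_2|)$. Also $S_2(\Omega)$ lies on the two curves $y_1=\pm y_2^2$, $y_3=0$, and $S_3(\Omega)$ is empty. Thus (F$_1$) holds.

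Near $y=(0,t,-t^3)$, $t\neq0$, the kink is the surface $\{\phi=0\}$. At this point $\nabla\phi=(0,3t^3,t)$, the vector $e_1$ is tangent, and (7) gives $\langle\nabla\phi,\mathrm{II}_y(e_1,e_1)\rangle=2$. By continuity, $\|\langle\nabla\phi,\mathrm{II}\rangle\|>1$ on a relatively open part of the kink. There $\nabla\phi$ is the difference of the two extreme subgradients and has size $O(|t|)$. Letting $t\to0$ shows that (C) fails, so $g$ is not piecewise $C^1$ near $0$.

**Example 5.5** (semismoothness can fail). On $R$ let $f(y)=y^2+\varepsilon\max\{0,\phi(y)\}$, where $\phi$ is a compactly supported $C^2$ function and $\varepsilon>0$ is small. If simple zeros of $\phi$ accumulate at $0$, then $\mathcal U(y)=\{0\}$ at these zeros and (W) fails.

Taking $\phi=e^{-1/y^2}\sin(1/y)$ near $0$ gives such an example with $C^\infty$ pieces. Taking $\phi=y^3\sin\log|y|$ near $0$ gives Lipschitz Hessians, with $\sigma(y)$ comparable to $y^2$ at the kinks. So the threshold $|d|^2$ in Corollary 4.1 is sharp.

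## 6. CONCLUSION

For piecewise $C^2$ convex programs with locally bounded multipliers, the second-order regularity of the Moreau–Yosida regularization can be read from the kinks. Semismoothness of $g$ is equivalent to the first-order condition (W). Piecewise $C^1$ smoothness is equivalent to a finite $C^1$ cover together with (C). For piecewise $C^\infty$ or piecewise analytic data, piecewise smoothness of the same class is equivalent to a finite cover of that class alone. The role of GAIPCQ is to produce such a cover from the given representation.

For $2\le s<\infty$, Theorem 3.1(a) leaves a gap of one derivative between the necessary and the sufficient condition. We have not determined the higher-order form of (C) that would close it.
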